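\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theo]{Example}
\DeclareMathOperator{\di}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Oh}{\widehat{\Omega}}
\newcommand{\ddt}{\frac{d}{dt}\Big|_{t=0^+}}

\title{\textbf{A short derivation of the shape derivative\\
for interface identification in nonlocal models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract.}
Schulz, Schuster and Vollmann used the averaged adjoint method to differentiate a tracking
functional with respect to the interface in a coercive nonlocal model with $H^1$ data. We give a
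short direct proof of their formula, with a factor $\frac12$ restored. One transport identity
handles the data, the square integrable kernels and the singular symmetric kernels. Besides their
bounds on the kernels, we require that the gradient of each truncated kernel is a function, or a
function plus a measure with bounded marginals. The second case includes truncation by balls and
produces a surface term. An example shows that the shape derivative need not exist if the
truncation is arbitrary.\par}

\section{Introduction}

In a nonlocal model, points at a positive distance interact through a kernel. If the domain consists
of two materials, the kernel and the forcing term depend on the interface between them, and one may
try to recover this interface from a measured state. Gradient based methods for this task need the
shape derivative of the misfit.

A formula for this derivative is the main result of Schulz, Schuster and Vollmann
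\cite[Theorem 4.4 and Lemma 4.5]{SSV}. The first version \cite{SV19} of that work adds a small
Laplacian to the model and assumes the hypotheses of a minimax theorem. The proof in \cite{SSV} rests
instead on the averaged adjoint method of Laurain and Sturm \cite{LS}. It introduces an adjoint state
for every perturbed shape, extracts weakly convergent subsequences of states and adjoints, identifies
their limits, and passes to a double limit in the derivative of the Lagrangian. The limits are taken
once for square integrable kernels and again, with a further limit at the diagonal, for singular
kernels. Schuster and Schulz apply the same method to a local-to-nonlocal coupling \cite{SS1} and to
second derivatives \cite{SS2}.

Here we need only the state and the adjoint state of the unperturbed shape, and no compactness. We
put the derivative on a test function, which gives one identity for the data and for both classes of
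kernels. It shows that the pulled-back bilinear form changes by $O(t)$ in norm under a deformation of
size $t$. The reduced functional then agrees up to $O(t^2)$ with the Lagrangian at frozen state and
adjoint. This last step is the rearrangement idea of Ito, Kunisch and Peichl \cite{IKP} for partial
differential equations. The identity is the weak form of the classical transport theorem, or
continuity equation; see, e.g., \cite[Section 8.1]{AGS}. Our contribution is their application to
nonlocal forms, including sharply truncated ones.

The statement itself calls for some care, since the formula in \cite{SSV} contains gradients of the
\emph{truncated} kernels. If these are weakly differentiable, as is assumed in \cite{SS2}, we prove
the formula under the hypotheses of \cite{SSV}, namely coercivity, $H^1$ data and bounds on the
kernels and their gradients. The only change is a factor $\frac12$, which is lost in the last line of
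the computation in \cite{SSV} and is present in \cite{SS2}. If a kernel jumps at the edge of its
interaction set, its gradient is no longer a function. We prove that the formula then holds with the
distributional gradient, provided that the jump part is a measure with bounded marginals. This covers
the balls used in all examples of \cite{SSV}. Such a condition is not listed there, but the theorem is
false without any condition of this kind.

The paper is organized as follows. Section \ref{sec:problem} states the model. Section
\ref{sec:basic} recalls shape derivatives and proves the transport identity. Section \ref{sec:main}
contains the assumptions, the theorem and its proof. The two examples of Section \ref{sec:examples}
justify the above remarks on the statement and are not needed for the proof.

\section{Problem formulation}\label{sec:problem}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain; in \cite{SSV} it is $(0,1)^2$. The
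\emph{interface} $\Gamma\subset\Omega$ is the boundary of a $C^1$ subdomain $\Omega_1$ with outer
normal $n$, and $\Omega_2:=\Omega\setminus\overline{\Omega}_1$. The \emph{interaction domain} is a
fixed bounded open set $\Omega_I\subset\R^d\setminus\overline\Omega$. We put
\[
\Oh:=\Omega\cup\Omega_I,\qquad U:=\{(x,y)\in\Omega\times\Oh:\ x\neq y\},
\]
and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm. Unless stated otherwise,
$i\in\{1,2\}$ and $j\in\{1,2,I\}$. The model is
\begin{equation}\label{eq:model}
\int_{\Oh}\big(u(x)\gamma_\Gamma(x,y)-u(y)\gamma_\Gamma(y,x)\big)\,dy=f_\Gamma(x)\ \text{ in }\Omega,
\qquad u=0\ \text{ on }\Omega_I.
\end{equation}
Here $f_\Gamma=\sum_i\chi_{\Omega_i}f_i$ with $f_i\in H^1(\Omega)$, and
\[
\gamma_\Gamma=\sum_{i,j}\chi_{\Omega_i\times\Omega_j}\gamma_{ij},\qquad
\gamma_{ij}=\phi_{ij}\chi_i,\qquad \chi_i(x,y):=\chi_{S_i(x)}(y).
\]
The \emph{interaction sets} $S_i(x)$ contain $B_\varepsilon(x)$ for a fixed $\varepsilon>0$. The
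\emph{kernel functions} $\phi_{ij}\geq0$ are given on $\Omega\times\Omega$ for $j=1,2$ and on
$\Omega\times\Omega_I$ for $j=I$. There are two classes of kernels, and we attach a weight $\rho$ to
each.
\begin{itemize}
\item \emph{Square integrable kernels:} $\gamma_{ij}\in L^2$, and no symmetry is required. We set
$\rho:=1$.
\item \emph{Singular symmetric kernels:} $\gamma_{ij}(x,y)=\gamma_{ji}(y,x)$ for $j\neq I$, and
$\gamma_*\rho\leq\phi_{ij}\leq\gamma^*\rho$ wherever $\chi_i=1$. Here $\rho(x,y):=|x-y|^{-d-2s}$,
$0<s<1$ and $0<\gamma_*\leq\gamma^*<\infty$.
\end{itemize}
Since $\Omega\times\Omega$ and $\Omega\times\Omega_I$ are disjoint open sets, we can extend each
$\phi_{ij}$ by zero to $U$ without affecting its regularity.

The energy space, called $V_c(\Omega\cup\Omega_I)$ in \cite{SSV}, is the Hilbert space $H$ of all
$u\in L^2(\Oh)$ with $u=0$ on $\Omega_I$ and
\[
\|u\|_H^2:=\|u\|^2+\iint_U(u(x)-u(y))^2\rho\,dy\,dx<\infty .
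\]
For $\rho=1$ this norm is equivalent to $\|u\|$. We always work with Borel representatives. By
Fubini's theorem, the bilinear form of \eqref{eq:model} can be written as
\[
A_\Gamma(u,v)=\sum_{i,j}\iint_{\Omega_i\times\Omega_j}q(u,v)\,\gamma_{ij}\,dy\,dx,
\]
where
\[
q(u,v)(x,y):=\begin{cases}
\frac12(u(x)-u(y))(v(x)-v(y))&\text{for singular kernels and }y\in\Omega,\\
u(x)(v(x)-v(y))&\text{otherwise.}
\end{cases}
\]
For both classes the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:q}
\iint_U|q(u,v)|\,\rho\,dy\,dx\leq C\|u\|_H\|v\|_H .
\end{equation}
Given measurements $\bar u\in H^1(\Omega)$ and $\nu\geq0$, the identification problem reads
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_\Gamma\ &J(u,\Gamma):=\tfrac12\|u-\bar u\|^2+\nu|\Gamma|\\
\text{s.t. }&u\in H,\quad A_\Gamma(u,v)=(f_\Gamma,v)\quad\text{for all }v\in H,
\end{aligned}
\end{equation}
where $|\Gamma|$ is the surface measure of $\Gamma$. If the constraint, or \emph{state equation}, has
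a unique solution $u(\Gamma)$, we define the \emph{reduced objective functional}
$J^{red}(\Gamma):=J(u(\Gamma),\Gamma)$.

\section{Basic concepts in shape optimization}\label{sec:basic}

\subsection{Notations and definitions}

Fix $k\geq1$, and let $C_0^k=C_0^k(\Omega,\R^d)$ be the Banach space of $C^k$ vector fields on $\R^d$
that vanish outside $\Omega$. For $V\in C_0^k$ we choose $T>0$ with $T\|DV\|_\infty\leq\frac12$ and
set, for $t\in[0,T]$,
\[
F_t:=\mathrm{id}+tV,\qquad \Gamma^t:=F_t(\Gamma),\qquad \xi^t:=\det DF_t=1+t\di V+O(t^2).
\]
The remainder is uniform in $x$. The map $F_t$ is a $C^k$ diffeomorphism of $\R^d$. It fixes every
point outside $\Omega$ and hence maps $\Omega$ onto itself. Moreover,
\begin{equation}\label{eq:bilip}
\tfrac12|x-y|\leq|F_t(x)-F_t(y)|\leq2|x-y|,\qquad 2^{-d}\leq\xi^t\leq2^d ,
\end{equation}
so that composition with $F_t$ is an isomorphism of $H$. The limit
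\[
D_\Gamma J^{red}(\Gamma)[V]:=\ddt J^{red}(\Gamma^t)
\]
is the \emph{shape derivative} if it exists for all $V\in C_0^k$ and is linear and continuous in $V$.
Constants $C$ may depend on $V$, but never on $t$. For fields $V,W$ on $\R^d$ we write
$\VV(x,y):=(V(x),V(y))$ and $\WW(x,y):=(W(x),W(y))$ for the induced fields on $\R^{2d}$.

\subsection{Differentiation approach: Transport of densities}

Let $X$ be a bounded $C^1$ field on $\R^l$ with $T\|DX\|_\infty\leq\frac12$. Suppose that
$\Phi_t:=\mathrm{id}+tX$ maps an open set $Z$ onto itself for all $t\in[0,T]$. We need the two cases
$(Z,X)=(\Omega,V)$ and $(Z,X)=(U,\VV)$. A change of variables turns a density $g$ on $Z$ into
\[
\T_tg:=(g\circ\Phi_t)\det D\Phi_t .
\]

\begin{lem}[\textbf{\textit{Transport identity}}]\label{lem:transport}
Let $g\in L^1_{loc}(Z)$ and $X_t:=X\circ\Phi_t^{-1}$. Assume that the distributions $\di(gX_t)$ are
measures, and that a Radon measure $m$ on $Z$ satisfies $|g|\,dz\leq m$ and $|\di(gX_t)|\leq m$ for
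all $t\in[0,T]$. If a Borel function $\psi$ can be approximated by $C_c^1(Z)$ functions in the
seminorm
\[
N(\psi):=\sup_{0\leq t\leq T}\int_Z|\psi\circ\Phi_t^{-1}|\,dm,
\]
then
\[
\Big|\int_Z\psi\,(\T_tg-g)\,dz\Big|\leq tN(\psi)\qquad\text{and}\qquad
\ddt\int_Z\psi\,\T_tg\,dz=\int_Z\psi\;d\big(\di(gX)\big).
\]
\end{lem}

\begin{proof}
First let $\psi\in C_c^1(Z)$. Then $\psi_t:=\psi\circ\Phi_t^{-1}$ is $C^1$ in $(t,z)$, with support in
a fixed compact subset of $Z$. Differentiating $\psi_t\circ\Phi_t=\psi$ gives
$\partial_t\psi_t=-\nabla\psi_t\cdot X_t$. Therefore
\[
\frac{d}{dt}\int_Z\psi\,\T_tg\,dz=\frac{d}{dt}\int_Z\psi_t\,g\,dz
=-\int_Z\nabla\psi_t\cdot gX_t\,dz=\int_Z\psi_t\;d\big(\di(gX_t)\big).
\]
The last integral is at most $N(\psi)$ in modulus, which proves both claims for such $\psi$. The
linear functionals $\int\psi\,\T_tg\,dz$ and $\int\psi\,d(\di(gX))$ are bounded by $N(\psi)$, so the
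inequality extends to limits of such functions. It says that the difference quotients are
$N$-continuous in $\psi$, uniformly in $t$. Hence their convergence extends as well.
\end{proof}

The case of Sobolev data is classical; compare \cite[Proposition 2.32]{SZ}.

\begin{cor}\label{cor:data}
For $g\in H^1(\Omega)$ and $\psi\in L^2(\Omega)$ we have
\[
\|\T_tg-g\|\leq Ct\qquad\text{and}\qquad\ddt(\T_tg,\psi)=(\di(gV),\psi).
\]
\end{cor}

\begin{proof}
Take $m=C(|g|+|\nabla g|)\,dx$. Then $N(\psi)\leq C\|\psi\|$, and $C_c^1(\Omega)$ is dense in
$L^2(\Omega)$.
\end{proof}

We now pull problem \eqref{eq:problem} back from $\Gamma^t$ to $\Gamma$. Put
$f^t:=\sum_i\chi_{\Omega_i}\T_tf_i$ and $\bar u^t:=\T_t\bar u$. For $u,v\in H$, a change of variables
gives $(f_{\Gamma^t},v\circ F_t^{-1})=(f^t,v)$ and
\begin{equation}\label{eq:At}
A_t(u,v):=A_{\Gamma^t}(u\circ F_t^{-1},v\circ F_t^{-1})
=\sum_{i,j}\iint_{\Omega_i\times\Omega_j}q(u,v)\,\T_t\gamma_{ij}\,dy\,dx .
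\end{equation}
In the same way the \emph{Lagrangian} becomes
\begin{equation}\label{eq:G}
\begin{aligned}
G(t,u,v):={}&J(u\circ F_t^{-1},\Gamma^t)+A_t(u,v)-(f^t,v)\\
={}&\tfrac12(\xi^tu,u)-(\bar u^t,u)+\tfrac12\|\bar u\|^2+\nu|\Gamma^t|+A_t(u,v)-(f^t,v).
\end{aligned}
\end{equation}
We write $u^0:=u(\Gamma)$. The \emph{adjoint state} $v^0\in H$ is defined by
\begin{equation}\label{eq:adjoint}
A_0(w,v^0)+(u^0-\bar u,w)=0\quad\text{for all }w\in H.
\end{equation}

\section{Shape derivative of the reduced objective functional}\label{sec:main}

The first two assumptions are those of \cite{SSV}. Of their (P0) we need only the coercivity, and
only at the shape $\Gamma$ itself.

\medskip\noindent\textbf{Assumption (P0):}
There is $C_0>0$ with $A_\Gamma(u,u)\geq C_0\|u\|^2$ for all $u\in H$.

\medskip\noindent\textbf{Assumption (P1):}
The functions $\phi_{ij}$ are weakly differentiable on $U$, and
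\begin{itemize}
\item for square integrable kernels, $\phi_{ij}$ and $\nabla\phi_{ij}$ are essentially bounded;
\item for singular kernels, $\rho^{-1}\chi_i\nabla\phi_{ij}\cdot\VV\in L^\infty(U)$ for every
$V\in C_0^k$.
\end{itemize}
Thus $\rho^{-1}\gamma_{ij}$ and $\rho^{-1}\chi_i\nabla\phi_{ij}\cdot\VV$ are bounded for both classes.
The third assumption gives a meaning to the gradient of the truncated kernels.

\medskip\noindent\textbf{Assumption (P2):}
In the sense of distributions on $U$ we have $\nabla\gamma_{ij}=\chi_i\nabla\phi_{ij}+\sigma_{ij}$,
where $\sigma_{ij}$ is an $\R^{2d}$-valued measure with \emph{bounded marginals}, i.e.,
\begin{equation}\label{eq:marginal}
\int_U\big(a(x)+a(y)\big)\,d|\sigma_{ij}|\leq C\int_{\Oh}a\,dx
\quad\text{for all Borel functions }a\geq0 .
\end{equation}
This is the condition of Schur's test for integral operators. It also ensures that the integrals
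against $\sigma_{ij}$ below do not depend on the representatives of $u$ and $v$.

\begin{ex}\label{ex:P2}
In each of the following cases, (P2) follows from (P1).

(a) \emph{The kernels $\gamma_{ij}$ are weakly differentiable on $U$.} The gradients of two Sobolev
functions agree almost everywhere on the set where the functions agree. Comparing $\gamma_{ij}$ with
$\phi_{ij}$ and with $0$, we get $\sigma_{ij}=0$.

(b) \emph{$S_i(x)=x+K_i$ for bounded Lipschitz domains $K_i$,} for instance balls in any norm. Let
$n_i$ be the outer normal of $K_i$. The divergence theorem in the variables $x$ and $h=y-x$ gives
\begin{equation}\label{eq:sigma}
d\sigma_{ij}=\phi_{ij}(x,x+h)\,\big(n_i(h),-n_i(h)\big)\,ds(h)\,dx,\qquad h\in\partial K_i .
\end{equation}
Here $\phi_{ij}$ is the trace from inside, which is bounded because $\gamma_{ij}\leq C\rho$ and
$|h|\geq\varepsilon$. Integrating first in $x$ yields \eqref{eq:marginal}.
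\end{ex}

The next lemma applies the transport identity to both classes of kernels at once.

\begin{lem}\label{lem:form}
Let (P1) and (P2) hold. For $V\in C_0^k$, $t\in[0,T]$ and $u,v\in H$ we have
\begin{gather}
|A_t(u,v)-A_0(u,v)|\leq Ct\,\|u\|_H\|v\|_H,\label{eq:lip}\\
D_\Gamma A_\Gamma(u,v)[V]:=\ddt A_t(u,v)
=\sum_{i,j}\int_{\Omega_i\times\Omega_j}q(u,v)\;d\big(\di(\gamma_{ij}\VV)\big).\label{eq:DA}
\end{gather}
The last expression is linear and continuous in $V$.
\end{lem}

\begin{proof}
We treat one summand of \eqref{eq:At} and write $\gamma,\phi,\chi,\sigma$ without indices. For
$W\in C_0^k$ the product rule gives
\begin{equation}\label{eq:product}
\di(\gamma\WW)=\big(\chi\nabla\phi\cdot\WW+\gamma\di\WW\big)\,dy\,dx+\WW\cdot\sigma .
\end{equation}
By (P1), the linear map $W\mapsto\rho^{-1}\chi\nabla\phi\cdot\WW$ takes $C_0^k$ into $L^\infty(U)$.
Convergence of the fields implies convergence of their images almost everywhere, so the map is bounded
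by the closed graph theorem.\footnote{If $C_0^k$ is understood to consist of compactly supported
fields, use here the Banach space of fields supported in $\supp V$. It contains $V\circ F_t^{-1}$.}
Hence
\begin{equation}\label{eq:dom}
|\di(\gamma\WW)|\leq C\|W\|_{C^k}\big(\rho\,dy\,dx+|\sigma|\big).
\end{equation}
The fields $W=V\circ F_t^{-1}$ are bounded in $C_0^k$. Therefore Lemma \ref{lem:transport} applies to
$g=\gamma$ with $m=C(\rho\,dy\,dx+|\sigma|)$.

Let $\sigma^t$ be the image of $|\sigma|$ under $\Phi_t^{-1}=F_t^{-1}\times F_t^{-1}$. By
\eqref{eq:bilip}, the measures $\sigma^t$ satisfy \eqref{eq:marginal} uniformly in $t$, and
\begin{equation}\label{eq:N}
N(\psi)\leq C\iint_U|\psi|\,\rho\,dy\,dx+C\sup_t\int_U|\psi|\,d\sigma^t .
\end{equation}
Take $\psi:=\chi_{\Omega_i\times\Omega_j}q(u,v)$. The first term is bounded by \eqref{eq:q}. For the
second we use $|\psi|\leq(|u(x)|+|u(y)|)(|v(x)|+|v(y)|)$, the Cauchy--Schwarz inequality and
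\eqref{eq:marginal}. This gives
\begin{equation}\label{eq:Npsi}
N(\psi)\leq C\|u\|_H\|v\|_H .
\end{equation}
All claims now follow from Lemma \ref{lem:transport}, \eqref{eq:dom} and \eqref{eq:Npsi}, once we
know that $\psi$ is an $N$-limit of $C_c^1(U)$ functions. For $\sigma=0$ this is just the density of
$C_c^1(U)$ in $L^1(U,\rho\,dy\,dx)$.

In general, we may assume by \eqref{eq:Npsi} that $u$ and $v$ are bounded, because
$\max(-M,\min(u,M))\to u$ in $H$ as $M\to\infty$ by dominated convergence. Then $\psi$ is a finite sum
of products $a(x)b(y)$ with $a\in L^2(\Omega)$ and $b\in L^2(\Oh)$. For $0<r<\varepsilon/2$ choose a
smooth function $0\leq\eta_r\leq1$ which is $0$ for $|x-y|\leq r/2$ and $1$ for $|x-y|\geq r$. Since
$\gamma=\phi$ for $|x-y|<\varepsilon$, the measures $\sigma^t$ vanish on $\{|x-y|<\varepsilon/2\}$.
Thus $N(\psi-\eta_r\psi)\to0$ as $r\to0$ by \eqref{eq:N} and dominated convergence. For fixed $r$,
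\eqref{eq:N} and \eqref{eq:marginal} give $N(\eta_r\,a(x)b(y))\leq C_r\|a\|\|b\|$. So it suffices to
approximate $a$ and $b$ in $L^2$ by functions in $C_c^1(\Omega)$ and $C_c^1(\Oh)$, for which
$\eta_r\,a(x)b(y)\in C_c^1(U)$.
\end{proof}

In the main result we use the notation $D_mf_\Gamma:=\sum_i\chi_{\Omega_i}\nabla f_i\cdot V$.

\begin{theo}[\textbf{\textit{Shape derivative of the reduced objective functional}}]\label{theo:main}
Let (P0), (P1) and (P2) hold and let $V\in C_0^k$. Then the state equation at $\Gamma^t$, for small
$t\geq0$, and the adjoint equation \eqref{eq:adjoint} have unique solutions. The shape derivative of
$J^{red}$ at $\Gamma$ exists and is given by
\begin{equation}\label{eq:main}
\begin{aligned}
D_\Gamma J^{red}(\Gamma)[V]={}&\int_\Omega\Big(-(u^0-\bar u)\nabla\bar u\cdot V
+\tfrac12(u^0-\bar u)^2\di V\Big)dx+\nu\int_\Gamma\big(\di V-n^\top DV\,n\big)\,ds\\
&-\int_\Omega\big(D_mf_\Gamma+f_\Gamma\di V\big)v^0\,dx+D_\Gamma A_\Gamma(u^0,v^0)[V].
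\end{aligned}
\end{equation}
\end{theo}

\begin{proof}
The form $A_0$ is bounded on $H$ by \eqref{eq:q} and coercive on $H$ by (P0). For singular kernels
the latter uses $\|w\|_H^2\leq\frac{2}{\gamma_*}A_0(w,w)+C\|w\|^2$, which follows by splitting the
integral in $\|w\|_H^2$ at $|x-y|=\varepsilon$. By \eqref{eq:lip}, the forms $A_t$ are uniformly
bounded and coercive for small $t$. The Lax--Milgram theorem thus provides a unique $v^0$ and a unique
$u^t\in H$ with $A_t(u^t,\cdot)=(f^t,\cdot)$, and $u(\Gamma^t)=u^t\circ F_t^{-1}$. For $w:=u^t-u^0$,
Corollary \ref{cor:data} and \eqref{eq:lip} give
\[
\|w\|_H^2\leq CA_t(w,w)=C\big[(f^t-f^0,w)-(A_t-A_0)(u^0,w)\big]\leq Ct\|w\|_H ,
\]
so that $\|w\|_H\leq Ct$.

By the state equation, $J^{red}(\Gamma^t)=G(t,u^0+w,v^0)$. We expand \eqref{eq:G} in $w$ and subtract
the adjoint equation \eqref{eq:adjoint}:
\[
J^{red}(\Gamma^t)-G(t,u^0,v^0)
=\big((\xi^t-1)u^0-(\bar u^t-\bar u),\,w\big)+\tfrac12(\xi^tw,w)+(A_t-A_0)(w,v^0).
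\]
Each term on the right is $O(t^2)$, again by Corollary \ref{cor:data} and \eqref{eq:lip}.

It remains to differentiate \eqref{eq:G} with $u^0$ and $v^0$ held fixed. The change of variables
formula on hypersurfaces \cite[Chapter 5]{HP} reads
$|\Gamma^t|=\int_\Gamma\xi^t|DF_t^{-\top}n|\,ds$, and its integrand equals
$1+t(\di V-n^\top DV\,n)+O(t^2)$. With Corollary \ref{cor:data} and \eqref{eq:DA} we obtain
\begin{align*}
\ddt J^{red}(\Gamma^t)={}&\tfrac12(u^0\di V,u^0)-(\di(\bar uV),u^0)
+\nu\int_\Gamma\big(\di V-n^\top DV\,n\big)\,ds\\
&-\sum_i\int_{\Omega_i}\di(f_iV)\,v^0\,dx+D_\Gamma A_\Gamma(u^0,v^0)[V].
\end{align*}
This is linear and continuous in $V$. Adding $\frac12\int_\Omega\di(\bar u^2V)\,dx=0$ turns it into
\eqref{eq:main}.
\end{proof}

Finally we write \eqref{eq:DA} in the form of \cite[Lemma 4.5]{SSV}. Let $\nabla_1\gamma_{ij}$ and
$\nabla_2\gamma_{ij}$ be the parts of $\chi_i\nabla\phi_{ij}$ that belong to the first and to the
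second argument. The contributions of the interaction domain and of the truncation are
\begin{align*}
E[V]&:=\sum_i\iint_{\Omega_i\times\Omega_I}u(x)v(x)
\big(\nabla_1\gamma_{iI}(x,y)\cdot V(x)+\gamma_{iI}(x,y)\di V(x)\big)\,dy\,dx,\\
R[V]&:=\sum_{i,j}\int_{\Omega_i\times\Omega_j}q(u,v)\,\VV\cdot d\sigma_{ij}.
\end{align*}

\begin{lem}[\textbf{\textit{Shape derivative of the nonlocal bilinear form}}]\label{lem:explicit}
Let (P1) and (P2) hold, and let $u,v\in H$ and $V\in C_0^k$. Then
\[
D_\Gamma A_\Gamma(u,v)[V]
=\sum_{i,j=1,2}\iint_{\Omega_i\times\Omega_j}(v(x)-v(y))\,P_{ij}(x,y)\,dy\,dx+E[V]+R[V],
\]
where for square integrable kernels
\begin{align*}
P_{ij}(x,y)={}&\big(u(x)\nabla_1\gamma_{ij}(x,y)-u(y)\nabla_2\gamma_{ji}(y,x)\big)\cdot V(x)\\
&+\big(u(x)\gamma_{ij}(x,y)-u(y)\gamma_{ji}(y,x)\big)\di V(x),
\end{align*}
and for singular kernels
\[
P_{ij}(x,y)=(u(x)-u(y))\Big(\tfrac12\nabla_1\gamma_{ij}(x,y)\cdot V(x)
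+\tfrac12\nabla_2\gamma_{ij}(x,y)\cdot V(y)+\gamma_{ij}(x,y)\di V(x)\Big).
\]
If the $\gamma_{ij}$ are weakly differentiable on $U$, then $R[V]=0$. If $S_i(x)=B_\delta(x)$, then
\begin{equation}\label{eq:R}
R[V]=-\frac1\delta\sum_{i,j}\int_{\Omega_i}\int_{\Omega_j\cap\partial B_\delta(x)}
q(u,v)\,\phi_{ij}\;(x-y)\cdot(V(x)-V(y))\,ds(y)\,dx .
\end{equation}
\end{lem}

\begin{proof}
Insert \eqref{eq:product} into \eqref{eq:DA} and note that $\di\VV=\di V(x)+\di V(y)$. The measures
$\sigma_{ij}$ give $R[V]$. The other terms with $j=I$ give $E[V]$, since $v$ and $V$ vanish on
$\Omega_I$. For $j\neq I$ we exchange $(x,i)$ and $(y,j)$ in some of the terms. For square integrable
kernels these are the terms containing $V(y)$ or $\di V(y)$. For singular kernels it is only the term
containing $\di V(y)$, and we use the symmetry of the kernel. The statements on $R[V]$ follow from
Example \ref{ex:P2}, with $n_i(h)=h/\delta$ in \eqref{eq:sigma}.
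\end{proof}

\section{Examples on the role of the truncation}\label{sec:examples}

In both examples $\Omega=(0,1)^2$, $x_0=(\frac12,\frac12)$, $\phi_{ij}=1$, $S_1=S_2=S$ and
$\Omega_I=\bigcup_{x\in\Omega}S(x)\setminus\overline\Omega$. The form $A=A_\Gamma$ is then independent
of $\Gamma$. It will be coercive, so that all hypotheses listed in \cite{SSV} are met.

\begin{ex}[The surface term cannot be omitted]
Let $S(x)=B_\delta(x)$ with $\delta=0.1$. Extending $w\in H$ by zero to $\R^2$, we have
$A(w,w)=\frac12\int_{B_\delta(0)}\|w-w(\cdot+h)\|^2dh$. For $|h|>\delta/2$ the sets $\Omega$ and
$\Omega-30h$ are disjoint, so
\[
\|w\|\leq\|w-w(\cdot+30h)\|\leq30\,\|w-w(\cdot+h)\| .
\]
Hence (P0) holds. Choose $0\neq u\in C_c^\infty(B_{\delta/2}(x_0))$ and set
\[
f_1=f_2=f:=\pi\delta^2u-\chi_{B_\delta(0)}*u,\qquad \bar u:=u+f,\qquad\nu:=0 .
\]
Then $u^0=v^0=u$ for every $\Gamma$, and $J^{red}$ is constant. Let $V\in C_0^k$ satisfy $V(x)=x-x_0$
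on $B_{2\delta}(x_0)$. As $u(x)u(y)=0$ for $|x-y|=\delta$, formula \eqref{eq:R} gives
$R[V]=-2\pi\delta^2\|u\|^2$. Without $R[V]$, the right-hand side of \eqref{eq:main} would therefore be
$2\pi\delta^2\|u\|^2$ instead of $0$. Omitting the factor $\frac12$ would add a further error
$\|f\|^2>0$.
\end{ex}

\begin{ex}[Assumption (P2) cannot be omitted]
Let $S(x)=B_{r(x)}(x)$, where $r=2$ on $B_{1/4}(x_0)$ and $r=3$ elsewhere, and put $p:=1/(\pi r^2)$.
Since $\Omega\subset S(x)$, we find
\[
A(u,v)=\int_\Omega\frac{uv}{p}\,dx-\int_\Omega u\,dx\int_\Omega v\,dx,
\]
and (P0) holds with $C_0=4\pi-1$. Take $f_1=1$, $f_2=0$ and $\bar u=0$, and set
\[
\alpha:=\frac{\int_{\Omega_1}p\,dx}{1-\int_\Omega p\,dx},\qquad\beta:=\int_{\Omega_1}p^2\,dx .
\]
Then $u(\Gamma)=p\,(\chi_{\Omega_1}+\alpha)$ and
\[
J^{red}(\Gamma)=\tfrac12(1+2\alpha)\beta+\tfrac12\alpha^2\int_\Omega p^2\,dx+\nu|\Gamma| .
\]
Now let $\Omega_1=B_\tau(x_0)$. At $\tau=\frac14$ the right derivatives of $\alpha$ and $\beta$ with
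respect to $\tau$ are strictly smaller than the left ones, because $p$ jumps downwards there. The same
then holds for $J^{red}$. For $\Gamma=\partial B_{1/4}(x_0)$ and a field with $V=n$ on $\Gamma$, the
directional derivatives along $V$ and $-V$ thus have a negative sum. So $J^{red}$ has no shape
derivative at $\Gamma$.
\end{ex}

\section{Concluding remarks}

Under (P0)--(P2), the shape derivative follows from the transport identity and one use of the adjoint
equation. For weakly differentiable kernels we recover the formula of \cite{SSV}, with the factor
$\frac12$ restored. For truncation by balls the same proof yields the additional term \eqref{eq:R},
which accounts for pairs of points that enter or leave the interaction range during the deformation.
We have not studied the effect of this term on the numerical method of \cite{SSV}.

\end{document}
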